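# On NDCG Consistency Beyond Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which surrogate losses are consistent for Normalized Discounted Cumulative Gain (NDCG). Ravikumar, Tewari and Yang gave an explicit answer under a strengthened notion of consistency: the surrogate must be a Bregman divergence. They expected all reasonable consistent surrogates to meet the stronger requirement. We show that even convex quadratic ones need not, and we solve the problem for ordinary consistency. Our main result is a closed form for *all* smooth, nondegenerate, NDCG consistent surrogates that treat documents symmetrically. It requires no convexity and allows arbitrary dependence on the relevance grades. The formula contains new terms, the quasi-invariants of the symmetric group. For analytic surrogates we prove that these terms can occur only if all the scores in the list interact, and that this threshold is sharp. This classifies the pointwise and pairwise surrogates in elementary terms. We also give a characterization that needs no symmetry, and an excess risk transform for the convex members of the enlarged family.

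## 1 Introduction

In learning to rank, a model scores the $m$ documents returned for a query, and the documents are displayed in order of score. The list is commonly judged by NDCG [12]. Since NDCG is piecewise constant in the scores, training minimizes a surrogate loss, which may be pointwise, pairwise or listwise. A surrogate is *NDCG consistent* if driving its risk to the minimum also drives NDCG to its optimum. We would like to know exactly which surrogates have this property.

Ravikumar, Tewari and Yang [15] gave two answers. The first is implicit: the population minimizer must be ordered like the expected normalized gains. The second, their main theorem [15, Theorem 8], is explicit. If the loss sees the grades only through the normalized gains, and its minimizer is a fixed invertible order preserving function of their expectation, then the loss is a Bregman divergence. They call the latter condition *strong* consistency. It turns ranking into the estimation of a mean, for which the Bregman form is known [1, 2].

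Later work enlarged the supply of examples and of implicit criteria. Buffoni et al. [4] and Calauzènes et al. [6] adapted the order preserving losses of Zhang [18] to ranking and proved regret bounds. Nowak-Vila et al. [14] carried the Bregman family over to structured prediction. Duchi et al. [8] and Khurana et al. [13] gave necessary and sufficient conditions phrased through conditional risks and their minimizers. Calauzènes and Usunier [5] determined which *metrics* admit a convex consistent surrogate. To our knowledge, the Bregman theorem has remained the only result that describes what a consistent surrogate for NDCG must look like.

We remove both the strong consistency and the assumed dependence on the grades. In Section 3 we show that a surrogate is consistent exactly when its first order condition is that of a Bregman divergence whose link may depend on the label (Theorem 3). Section 4 contains the main result, a closed form for the consistent surrogates that are unchanged by renumbering the documents (Theorem 6). Such a surrogate is a term linear in the normalized gains, plus a combination of $m!$ fixed polynomials with symmetric, label dependent coefficients. These polynomials are quasi-invariants, which arose in the theory of integrable systems [7, 9]. We then show that, without an interaction among all $m$ scores, an analytic consistent surrogate is a Bregman divergence plus a symmetric, label dependent penalty (Theorem 8). With such an interaction this fails. Section 5 turns consistency into a quantitative bound.

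Our results concern differentiable losses and finitely many grades. Hinge-type losses are outside their scope. Proofs not given in the text are in the supplementary material.

## 2 Preliminaries

Let $m\ge2$, and let $\bar{\mathcal R}\subset\mathbb R$ be a finite set of at least two grades. A *label* is a vector $r\in\mathcal R=\bar{\mathcal R}^m$. Fix a strictly increasing gain $G\ge0$ and discounts $w_1>\dots>w_m>0$. Put

$$Z(r)=\max_\pi\sum_j w_{\pi(j)}G(r_j),\qquad u(r)=\frac{G(r)}{Z(r)},\qquad \ell_{\rm NDCG}(\pi,r)=-\sum_j w_{\pi(j)}u_j(r),$$

with $u(r)=0$ if all gains vanish. A score vector $s\in\mathbb R^m$ is converted to a permutation by sorting, with any rule for ties.

Permutations $\sigma$ act on scores and labels by permuting coordinates. We have $u(\sigma r)=\sigma u(r)$, and $u_i(r)=u_j(r)$ iff $r_i=r_j$. The sum $\sum_i u_i(r)$ is not constant. It equals $m/\sum_jw_j$ when all documents have the top grade, and it is smaller when two grades differ.

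For a surrogate $\phi:\mathbb R^m\times\mathcal R\to\mathbb R$ and a ranking function $f$, let $\Phi(f)$ and $L_{\rm NDCG}(f)$ be the expected surrogate and NDCG losses. Stars denote their infima over measurable $f$. For a distribution $\eta$ on $\mathcal R$, write $\bar\phi(s;\eta)=\mathbb E_\eta\phi(s,r)$ and $\bar u(\eta)=\mathbb E_\eta u(r)$.

As in [15], we assume that $\bar\phi(\cdot;\eta)$ has a unique minimizer $s^\star(\eta)$, to which every minimizing sequence converges. We also admit *shift invariant* surrogates, those with $\phi(s+t\mathbf 1,r)=\phi(s,r)$. For these, the assumption is made on $V=\mathbf 1^\perp$ and minimizers are read modulo shifts. Otherwise $V=\mathbb R^m$. Let $K\subseteq\mathbb R^m$ be the set of scores that are optimal for some $\eta$.

**Definition 1.** *A surrogate is NDCG consistent if, for every data distribution, $\Phi(f_n)\to\Phi^\star$ implies $L_{\rm NDCG}(f_n)\to L^\star_{\rm NDCG}$.*

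Write $s\rightsquigarrow v$ if $v_i>v_j$ implies $s_i>s_j$. By [15, Lemmas 3 and 4, Theorem 6], a continuous surrogate satisfying our assumption is NDCG consistent iff

$$s^\star(\eta)\rightsquigarrow\bar u(\eta)\quad\text{for all }\eta. \tag{1}$$

It is *strongly* consistent if $s^\star(\eta)=g(\bar u(\eta))$ for one invertible map $g$ with $g(v)\rightsquigarrow v$.

Derivatives, convexity and analyticity always refer to $s$. Smooth means $C^\infty$.

**Definition 2.** *A surrogate is regular if it is $C^2$, satisfies the assumption above, and either is convex or has $\nabla^2\bar\phi(s^\star(\eta);\eta)$ positive definite on $V$ for every $\eta$. It is equivariant if $\phi(\sigma s,\sigma r)=\phi(s,r)$ for all $\sigma$.*

We also call a function $c$ *symmetric* if $c(\sigma s)=c(s)$, and a map $b$ *equivariant* if $b(\sigma s)=\sigma b(s)$.

**Lemma 1.** *If $\phi$ is regular, then $s^\star$ is continuous. Moreover, if $s\in K$ and $\nabla\bar\phi(s;\eta)=0$, then $s=s^\star(\eta)$.*

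## 3 NDCG Consistency

### 3.1 Consistency Is Weaker Than Strong Consistency

**Proposition 2.** *With gains in $\{0,1\}$, the convex quadratic surrogate*

$$\phi(s,r)=(1+\|u(r)\|_2^2)\,\|s\|_2^2-2\langle s,u(r)\rangle$$

*is NDCG consistent but not strongly consistent.*

*Proof.* The minimizer is $\bar u(\eta)/(1+\mathbb E_\eta\|u\|_2^2)$, so (1) holds. Let $\eta$ be uniform on the gain vectors $e_1,e_2$. Let $\eta'$ put mass $(w_1+w_2)/(2w_1)$ on $e_1+e_2$ and the rest on $0$. Both have $\bar u=(e_1+e_2)/(2w_1)$. The values of $\mathbb E\|u\|_2^2$ are $1/w_1^2$ and $1/(w_1(w_1+w_2))$, so the minimizers differ. ☐

### 3.2 Label Dependent Links

A Bregman surrogate $D_\psi(u(r),g(s))$ has gradient $M(s)(g(s)-u(r))$, where $M=Dg^\top\,\nabla^2\psi(g)$. When $M$ is invertible, $u(r)+M(s)^{-1}\nabla\phi(s,r)$ is therefore the link $g(s)$. Ordinary consistency amounts to letting this link vary with $r$. The relation between a gradient and an estimating equation used here is in the spirit of Osband's principle [11].

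For $s\in K$, let $\mathcal R(s)$ be the union of the supports of the distributions for which $s$ is optimal.

**Theorem 3.** *A regular surrogate is NDCG consistent iff for each $s\in K$ there is an $m\times m$ matrix $N(s)$ such that*

$$g(s,r):=u(r)+N(s)\nabla\phi(s,r)$$

*satisfies $s\rightsquigarrow g(s,r)$ for every $r\in\mathcal R(s)$.*

*Proof.* Suppose $N$ exists, and let $s=s^\star(\eta)$. Then $\bar u(\eta)=\mathbb E_\eta g(s,r)$. The set $\{v:s\rightsquigarrow v\}$ is convex, so (1) holds.

Conversely, let $\phi$ be consistent. Fix $s\in K$ and number the documents so that $s_1\ge\dots\ge s_m$. By Lemma 1 and (1), every $\eta$ with $\mathbb E_\eta\nabla\phi(s,r)=0$ has $\mathbb E_\eta(u_k-u_{k+1})\ge0$. Farkas' lemma gives vectors $\xi_k$ with

$$u_k(r)-u_{k+1}(r)+\langle\xi_k,\nabla\phi(s,r)\rangle\ge0\qquad(r\in\mathcal R(s)).$$

By averaging, $s$ is optimal for a distribution whose support is all of $\mathcal R(s)$. If $s_k=s_{k+1}$, the left side has mean zero under that distribution, so it vanishes on $\mathcal R(s)$. Choose the rows of $N(s)$ so that $N_k-N_{k+1}=\xi_k^\top$. ☐

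### 3.3 Tied Scores

For an equivariant surrogate, consistency is decided on the *walls* $\{s_i=s_j\}$. We say that the *tie identity* holds at a point of this wall if, for some number $\lambda_{ij}(s)$,

$$(\partial_j-\partial_i)\phi(s,r)=\lambda_{ij}(s)\,\big(u_i(r)-u_j(r)\big)\quad\text{for all }r\in\mathcal R. \tag{2}$$

Let $T$ be the set of scores that are optimal for some distribution that is invariant under exchanging documents 1 and 2 and gives positive probability to $r_1\ne r_2$. By uniqueness of minimizers, $T$ lies in the wall $\{s_1=s_2\}$.

**Lemma 4.** *Let $\phi$ be regular and equivariant.*

*(a) If $\phi$ is NDCG consistent, then (2) holds at every tie in $K$, and $\lambda_{12}>0$ on $T$.*

*(b) If (2) holds on $T$ for the pair $(1,2)$, with $\lambda_{12}>0$, then $\phi$ is NDCG consistent.*

The sign condition is the counterpart of the derivative test at zero for binary margin losses [3]; see [17] for a multiclass discussion. The identity (2) says more than a sign. It prescribes how the derivative across a wall depends on the label. We now solve it.

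## 4 The Family of NDCG Consistent Surrogates

Call a function $q$ *tie neutral* if $\partial_iq=\partial_jq$ wherever $s_i=s_j$, for all $i,j$. These functions form an algebra that contains the symmetric functions and is closed under permuting variables. For smooth $q$, an equivalent condition is that $q(s)-q(\tau_{ij}s)$ be divisible by $(s_i-s_j)^3$, where $\tau_{ij}$ is the transposition. Indeed, this difference is odd in $s_i-s_j$, and tie neutrality removes its linear term.

Tie neutral polynomials are thus the quasi-invariants of multiplicity one of Chalykh and Veselov [7]. We use the following result of Etingof and Ginzburg [9, Theorem 1.1 and Lemma 5.18]. As a module over the symmetric polynomials, these quasi-invariants have a homogeneous basis $Q_1=1,Q_2,\dots,Q_{m!}$, and

$$\det\big(Q_l(\sigma s)\big)_{\sigma,l}=\kappa\prod_{i<j}(s_i-s_j)^{3\,m!/2},\qquad\kappa\ne0. \tag{3}$$

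The defining conditions are real and linear, so the basis can be taken real. It depends only on $m$. For $m=2$ it is $1,(s_1-s_2)^3$.

**Lemma 5.** *Let $\Omega\subseteq\mathbb R^m$ be open and permutation invariant.*

*(a) Every smooth tie neutral function on $\Omega$ equals $\sum_lc_lQ_l$ with $c_l$ smooth and symmetric.*

*(b) Every smooth equivariant $b:\Omega\to\mathbb R^m$ has the form $b_i(s)=\sum_{k=0}^{m-1}a_k(s)s_i^k$ with $a_k$ smooth and symmetric.*

*In both parts, analytic data have analytic coefficients.*

Call $\phi$ *full* if $s^\star(\eta)$ is interior to $K$ whenever $\eta$ has full support. The convex hull of the vectors $u(r)$ has nonempty interior. Hence least squares is full, as is every Bregman surrogate whose link is a homeomorphism.

**Theorem 6.** *Let $\phi$ be smooth, regular, equivariant and full. Let $\Omega=\mathbb R^m$ if $\phi$ is analytic, and let $\Omega$ be the interior of $K$ otherwise. Then $\phi$ is NDCG consistent* **iff** *on $\Omega\times\mathcal R$*

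$$\phi(s,r)=\sum_{l=1}^{m!}c_l(s,r)\,Q_l(s)\;-\;\sum_{k=1}^{m-1}a_k(s)\sum_{i=1}^m u_i(r)\,s_i^k, \tag{4}$$

*where $a_k$ and $c_l(\cdot,r)$ are smooth and symmetric, and*

$$\lambda(s)=\sum_{k=1}^{m-1}k\,a_k(s)\,s_1^{k-1}$$

*has a positive limit along $T\cap\Omega$ at every point of $T$. In the analytic case the coefficients can be taken analytic, and the last condition reads $\lambda>0$ on $T$.*

*Proof.* Let $\nu$ be the uniform distribution on $\mathcal R$. Mixing a little of $\nu$ into the distributions that define $T$ shows, by fullness and Lemma 1, that $T\cap\Omega$ is dense in $T$.

Suppose (4) holds. The first sum and the $a_k$ are tie neutral. On the wall $\{s_1=s_2\}$ in $\Omega$ we therefore get

$$(\partial_2-\partial_1)\phi(s,r)=\lambda(s)\,(u_1(r)-u_2(r)). \tag{5}$$

By continuity, (2) holds on all of $T$ with a positive coefficient. Lemma 4(b) gives consistency.

Now let $\phi$ be consistent. By Lemma 4(a), (2) holds at every tie in $K$. If $\phi$ is analytic, it holds at every tie in $\mathbb R^m$. To see this, note that $s^\star(\nu)$ is a constant vector interior to $K$, so $K$ contains a relatively open piece of each wall. The identity (2) says that the $2\times2$ minors formed by $(\partial_j-\partial_i)\phi(s,\cdot)$ and $u_i-u_j$ vanish. These minors are analytic on the wall, so they vanish on all of it.

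We next regress the loss on the centered gains. Let $P=I-\mathbf 1\mathbf 1^\top/m$ and $v(r)=Pu(r)$. The matrix $\mathbb E_\nu[vv^\top]$ is nonzero, commutes with permutations and annihilates $\mathbf 1$. Hence it equals $\gamma P$ with $\gamma>0$. Define

$$b(s)=-\gamma^{-1}\,\mathbb E_\nu[\phi(s,r)v(r)],\qquad q(s,r)=\phi(s,r)+\langle b(s),u(r)\rangle. \tag{6}$$

The map $b$ is equivariant. At a point of $\Omega$ with $s_i=s_j$, (2) gives

$$(\partial_j-\partial_i)b=-\gamma^{-1}\lambda_{ij}\,\mathbb E_\nu[vv^\top](e_i-e_j)=-\lambda_{ij}(e_i-e_j).$$

Consequently $(\partial_j-\partial_i)q(s,r)=0$ there, so every $q(\cdot,r)$ is tie neutral.

Expand $b$ by Lemma 5(b). The term $a_0(s)\sum_iu_i(r)$ is symmetric in $s$, so $q-a_0\sum_iu_i$ is still tie neutral. Expanding it by Lemma 5(a) gives (4). Finally, (5) identifies $\lambda$ with $\lambda_{12}$, which is continuous on $T$ and positive there by Lemma 4(a). ☐

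A Bregman surrogate with a symmetric potential and an equivariant link is the special case in which $c_l=0$ for $l>1$, and $c_1$ is a function of $s$ plus a function of $r$. The restriction to $K$ in the nonanalytic case cannot be avoided: adding a nonnegative function that vanishes near $K$ does not affect consistency.

Softmax and pairwise logistic losses may fail to have minimizers when some gains are zero. For convex analytic losses, the necessity of (4) does not depend on minimizers at all. It also extends to NDCG truncated at any position.

**Proposition 7.** *Let $\phi$ be convex, analytic and equivariant, with no assumption on its minimizers. Suppose that it is shift invariant, or that $\langle\mathbf 1,\nabla\phi(t\mathbf 1,\cdot)\rangle$ takes both signs for some $t$. If $\phi$ is NDCG consistent, then the function $q$ in (6) is tie neutral and (4) holds on $\mathbb R^m$. The same is true for discounts $w_1>w_2\ge\dots\ge w_m\ge0$.*

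### 4.1 Surrogates Without Interactions of Order $m$

The polynomials $Q_2,\dots,Q_{m!}$ do not appear in familiar losses. The next result explains why.

**Theorem 8.** *Let $\phi$ be analytic and NDCG consistent, and let it satisfy the assumptions of Theorem 6 or of Proposition 7. Suppose $\partial_1\cdots\partial_m\phi(\cdot,r)$ is symmetric for each $r$. Then*

$$\phi(s,r)=\tfrac12\|u(r)-b(s)\|_2^2+c(s,r), \tag{7}$$

*with $b$ equivariant and each $c(\cdot,r)$ symmetric. In the setting of Theorem 6, $b(s)\rightsquigarrow s$ for all $s\in K$.*

The hypothesis holds for any sum of symmetric functions of $s$, polynomials of degree at most $m$, and terms that omit at least one score. Each summand may depend on the entire label. Pointwise losses, pairwise losses with $m\ge3$, and softmax cross entropy with arbitrary label weights are all of this kind.

*Proof.* Take $b,q$ from (6) and write $\partial=\partial_1\cdots\partial_m$. The function $\partial\phi$ is equivariant and symmetric in $s$, so it is invariant under permuting $r$. Thus $\mathbb E_\nu[\partial\phi\,v]$ is a constant vector orthogonal to $\mathbf 1$, and is zero. It follows that $\partial b=0$, and that $\partial q=\partial\phi$ is symmetric.

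Fix $r$ and put $p=q-\frac1{m!}\sum_\sigma q\circ\sigma$. Then $p$ is tie neutral, $\partial p=0$, and $\sum_\sigma p\circ\sigma=0$. We show by downward induction on $k$ that every derivative of $p$ in $k$ distinct variables vanishes. This holds for $k=m$.

Suppose it holds for $k+1$, where $1\le k<m$. For a tuple $A=(i_1,\dots,i_k)$ of distinct indices, the derivative $\partial_{i_1}\cdots\partial_{i_k}p$ then depends on no other variable. Write it as $P_A(s_{i_1},\dots,s_{i_k})$.

Let $A'$ be obtained from $A$ by replacing an entry $i$ with an unused index $j$. The other $k-1$ derivatives are tangent to the wall $\{s_i=s_j\}$. Applying them to the identity $\partial_ip=\partial_jp$ on that wall gives $P_A=P_{A'}$.

Since $k<m$, such replacements connect any two tuples. Indeed, one can correct the entries in turn, first moving any obstructing entry to an unused index. So all the $P_A$ equal one function $P_0$. Hence, for every $\sigma$,

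$$\partial_{i_1}\cdots\partial_{i_k}(p\circ\sigma)(s)=P_0(s_{i_1},\dots,s_{i_k}).$$

Summing over $\sigma$ gives $P_0=0$, which completes the induction.

The case $k=1$ shows that $p$ is constant, and therefore zero. So $q(\cdot,r)$ is symmetric, and (7) holds with $c=q-\frac12\|b\|_2^2-\frac12\|u\|_2^2$.

For the last claim, (7) gives

$$\bar\phi(\tau_{ij}s;\eta)-\bar\phi(s;\eta)=(b_i(s)-b_j(s))(\bar u_i(\eta)-\bar u_j(\eta)). \tag{8}$$

If $s=s^\star(\eta)$ and $s_i>s_j$, the left side is positive, and $\bar u_i\ge\bar u_j$ by (1). Hence $b_i(s)>b_j(s)$. ☐

Exchange identities like (8) are the usual means of proving that a loss is order preserving [4, 18]. Theorem 8 shows that, in this class, consistency forces such an identity at every score vector.

**Corollary 9.** *In Theorem 8, suppose $\phi$ is a sum of analytic terms that each involve at most $k<m$ scores. Then there are analytic $h$ and $\beta$ such that*

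$$\phi(s,r)=\sum_{i_1,\dots,i_k\ \rm distinct}\Big[h(s_{i_1},\dots,s_{i_k},r)-u_{i_1}(r)\,\beta(s_{i_1},\dots,s_{i_k})\Big].$$

For $k=1,2$, the second term is the gain weighting used for pointwise and pairwise losses in [4, 6, 8]. The only other way in which the label can enter is through a penalty that treats all documents alike.

### 4.2 The Threshold Is Sharp

With $\bar s$ the mean of the scores, define

$$I_j(s)=\int_{\bar s}^{s_j}\prod_{l=1}^m(t-s_l)\,dt .$$

These polynomials have degree $m+1$. Their differences are the nonsymmetric quasi-invariants of lowest degree found by Felder and Veselov [10].

**Proposition 10.** *Let $q(s,r)$ be equivariant, and let each $q(\cdot,r)$ be a tie neutral polynomial of degree at most $2p$, where $p\ge1$. For all large $C$,*

$$\phi(s,r)=\tfrac12\|s-u(r)\|_2^2+q(s,r)+C\big(\|s\|_2^2+\|s\|_2^{2p}\big)$$

*is strongly convex and NDCG consistent. For $m\ge3$, the choice $q=\sum_ju_j(r)^2I_j(s)$ gives a surrogate that meets the assumptions of Proposition 7 and is not of the form (7).*

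Thus neither the number of interacting scores nor the degree allowed after Theorem 8 can be raised.

## 5 Excess Risk Transforms

The transform in [15, Theorem 10] bounds the error in estimating $\bar u$. A general consistent surrogate does not estimate $\bar u$, but the tie identity can take over that role.

Fix a permutation invariant norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. Let $L$ be a constant such that

$$\|\nabla\bar\phi(x;\eta)\|^2\le2L\big(\bar\phi(x;\eta)-\min_s\bar\phi(s;\eta)\big)\quad\text{for all }x\in K\text{ and all }\eta. \tag{9}$$

Every regular surrogate has a finite $L$. Indeed, $K$ is compact modulo shifts by Lemma 1. It suffices to let $L$ bound the gradients on $K$ and the Hessians within distance one of $K$, and to take a steepest descent step of length $\|\nabla\bar\phi\|/L$.

**Theorem 11.** *Let $\phi$ be regular, convex, equivariant and NDCG consistent, with $\lambda_{12}\ge\lambda_0>0$ on $T$. Put $D_w=\max_\sigma\|\sigma w-w\|_\star$. Then every ranking function $f$ satisfies*

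$$L_{\rm NDCG}(f)-L_{\rm NDCG}^\star\le\frac{D_w}{\lambda_0}\sqrt{2L\,(\Phi(f)-\Phi^\star)}.$$

*Proof.* Fix $\eta$ and $s$, and number the documents in the order produced by $s$. Let $x$ minimize $\bar\phi(\cdot;\eta)$ over the cone $x_1\ge\dots\ge x_m$. It exists because a convex function with a unique minimizer is coercive on $V$. Note that $\bar\phi(x;\eta)\le\bar\phi(s;\eta)$.

Partition the documents into blocks on which $x$ is constant, and put $y=\nabla\bar\phi(x;\eta)$. A whole block can be moved slightly in either direction within the cone, so $y$ sums to zero on each block.

Let $\eta'$ be the average of $\eta$ over the permutations that fix $x$. Then $\nabla\bar\phi(x;\eta')$ is the blockwise average of $y$, which is zero. So $x=s^\star(\eta')\in K$. The vector $\bar u'=\bar u(\eta')$ is the blockwise average of $\bar u=\bar u(\eta)$, and it is nonincreasing by (1).

Apply (2) within a block $B$. By equivariance its coefficient $\lambda_B$ is the same for all pairs in $B$, and so

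$$y_i=-\lambda_B(\bar u_i-\bar u_i')\qquad(i\in B).$$

If $\bar u$ is not constant on $B$, then a permutation of $x$ lies in $T$, and $\lambda_B\ge\lambda_0$. Thus $\lambda_0(\bar u'-\bar u)$ is obtained by scaling each block of $y$ by a factor in $[0,1]$. Since the blocks of $y$ sum to zero, this vector is a convex combination of permutations of $y$. Hence $\|\bar u-\bar u'\|\le\|y\|/\lambda_0$.

Because $w$ and $\bar u'$ are both nonincreasing, the conditional NDCG regret of $s$ satisfies

$$\max_\sigma\langle\sigma w-w,\bar u\rangle\le\max_\sigma\langle\sigma w-w,\bar u-\bar u'\rangle\le\frac{D_w}{\lambda_0}\|y\|.$$

Now use (9) at $x$, replace $\bar\phi(x;\eta)$ by $\bar\phi(s;\eta)$, and average over queries with Jensen's inequality. ☐

For a convex Bregman surrogate of [15] with canonical link and symmetric potential satisfying $D_\psi(v,v')\ge C_\phi\|v-v'\|^2$, we can take $\lambda_0=1$ and $2L=1/C_\phi$. This recovers their transform, with $D_w\le2\|w\|_\star$ as the constant. Constants built from differences of discounts appear for particular losses in [6]. Theorem 11 also covers Propositions 2 and 10.

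## References

[1] J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. In *COLT*, 2012.

[2] A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Info. Theory*, 51(7), 2005.

[3] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101, 2006.

[4] D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. In *ICML*, 2011.

[5] C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. In *NeurIPS*, 2020.

[6] C. Calauzènes, N. Usunier, and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93, 2013.

[7] O. Chalykh and A. Veselov. Commutative rings of partial differential operators and Lie algebras. *Comm. Math. Phys.*, 126, 1990.

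[8] J. Duchi, L. Mackey, and M. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

[9] P. Etingof and V. Ginzburg. On $m$-quasi-invariants of a Coxeter group. *Moscow Math. J.*, 2, 2002. Numbering as in arXiv:math/0106175.

[10] G. Felder and A. Veselov. Action of Coxeter groups on $m$-harmonic polynomials and KZ equations. arXiv:math/0108012, 2001.

[11] T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

[12] K. Järvelin and J. Kekäläinen. IR evaluation methods for retrieving highly relevant documents. In *SIGIR*, 2000.

[13] D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

[14] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

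[15] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

[16] K. Saito. Theory of logarithmic differential forms and logarithmic vector fields. *J. Fac. Sci. Univ. Tokyo*, 27, 1980.

[17] F. Yang and S. Koyejo. On the consistency of top-$k$ surrogate losses. In *ICML*, 2020.

[18] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5, 2004.

## Supplementary Material

### Proof of Lemma 1

Each $\phi(\cdot,r)$ has a minimum, so we may assume $\phi\ge0$. If $\eta_n\to\eta$, then $\eta_n\ge(1-\epsilon_n)\eta$ for some $\epsilon_n\to0$. Therefore

$$(1-\epsilon_n)\,\bar\phi(s^\star(\eta_n);\eta)\le\bar\phi(s^\star(\eta_n);\eta_n)\le\bar\phi(s^\star(\eta);\eta_n)\to\bar\phi(s^\star(\eta);\eta).$$

So $s^\star(\eta_n)$ is a minimizing sequence for $\eta$, and it converges to $s^\star(\eta)$.

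The second claim is immediate for convex $\phi$. Otherwise, consider the convex set $E=\{\eta:\nabla\bar\phi(s;\eta)=0\}$. Its subset $E_0=\{\eta:s^\star(\eta)=s\}$ is nonempty and closed.

For $\eta$ near a point of $E_0$, the function $\bar\phi(\cdot;\eta)$ is strictly convex on a fixed ball in $V$ around $s$, and this ball contains $s^\star(\eta)$. If also $\eta\in E$, the two stationary points $s$ and $s^\star(\eta)$ must coincide. So $E_0$ is also open in $E$, and $E_0=E$.

### Proof of Lemma 4

By equivariance it suffices to treat the pair $(1,2)$. Put $\tau=\tau_{12}$, $d=u_1-u_2$ and $n(s,r)=(\partial_2-\partial_1)\phi(s,r)$. Call $\delta\in\mathbb R^{\mathcal R}$ *odd* if $\delta(\tau r)=-\delta(r)$. Odd vectors have total mass zero, and $d$ is odd and nonzero. We begin with three observations.

First, if $s_1=s_2$, then $\nabla\phi(s,\tau r)=\tau\nabla\phi(s,r)$. So $n(s,\cdot)$ is odd, and for every odd $\delta$,

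$$\sum_r\delta(r)\nabla\phi(s,r)=\tfrac12\langle\delta,n(s,\cdot)\rangle\,(e_2-e_1). \tag{10}$$

Second, if $s=s^\star(\eta)$ has $s_1=s_2$, then $s$ is also optimal for the image $\tau\eta$. It is therefore optimal for the $\tau$-invariant distribution $(\eta+\tau\eta)/2$.

Third, let $\mu$ be $\tau$-invariant with $\mathbb E_\mu d^2>0$, and suppose (2) holds at $s=s^\star(\mu)$ with $\lambda=\lambda_{12}(s)\ne0$. For small $\epsilon>0$, let $\eta_\epsilon=(1+\epsilon d)\mu$ and $x=s^\star(\eta_\epsilon)$. Note that $\mathbb E_{\eta_\epsilon}d>0$. Since $\bar\phi(\tau x;\mu)=\bar\phi(x;\mu)$, the mean value theorem gives a point $y$ between $x$ and $\tau x$ with

$$0\le\bar\phi(\tau x;\eta_\epsilon)-\bar\phi(x;\eta_\epsilon)=\epsilon\,(x_1-x_2)\,\mathbb E_\mu[d(r)\,n(y,r)].$$

As $\epsilon\to0$ we have $y\to s$, and the expectation tends to $\lambda\,\mathbb E_\mu d^2$. Hence

$$\lambda\,(x_1-x_2)\ge0\quad\text{for small }\epsilon. \tag{11}$$

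*Part (a).* Let $s\in K$ with $s_1=s_2$. By the second observation, $s=s^\star(\mu)$ for a $\tau$-invariant $\mu$.

Suppose first that $\mu$ has full support. Let $\delta$ be small, odd and orthogonal to $n(s,\cdot)$. By (10) and Lemma 1, $s=s^\star(\mu+\delta)$. Since $s_1=s_2$, (1) forces $\langle\delta,d\rangle=0$. Thus $d$ is a multiple of $n(s,\cdot)$. As $d\ne0$, (2) follows.

For general $\mu$, apply this to $(1-\epsilon)\mu+\epsilon\nu$, where $\nu$ is uniform, and let $\epsilon\to0$. The condition $n(s,\cdot)\in\mathbb Rd$ is closed, so (2) holds at $s$.

Now suppose $\mathbb E_\mu d^2>0$. If $\lambda=0$, then (10) and Lemma 1 give $s^\star(\eta_\epsilon)=s$, contradicting (1). So $\lambda\ne0$. By (1) we have $x_1>x_2$, and (11) gives $\lambda>0$.

*Part (b).* Let $H=\{\eta:\mathbb E_\eta d>0\}$, a convex set. Suppose $s=s^\star(\eta)$ has $s_1=s_2$ for some $\eta\in H$. Then $s\in T$ by the second observation, and

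$$0=\mathbb E_\eta n(s,r)=\lambda_{12}(s)\,\mathbb E_\eta d>0,$$

a contradiction. So the continuous function $s_1^\star-s_2^\star$ has no zero on $H$, and has constant sign there. By (11) with $\mu=\nu$, that sign is positive. This proves (1).

### Proof of Lemma 5

The argument is the Cramer's rule device behind Saito's criterion [16]. Put $\Delta=\prod_{i<j}(s_i-s_j)$.

Suppose a smooth function on $\Omega$ vanishes to order $n$ on every wall. Then it is $\Delta^n$ times a smooth function. Indeed, Taylor's formula lets us divide by the $n$th power of one factor. The quotient vanishes to order $n$ on each other wall away from the first, and so on all of that wall by continuity. We can therefore repeat the division. The same argument applies to analytic functions.

*Part (a).* Let $f$ be tie neutral. By (3), off the walls the system

$$\sum_lc_l(s)\,Q_l(\sigma s)=f(\sigma s)\qquad\text{for all }\sigma$$

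has a unique solution. Permuting $s$ permutes the equations, so the $c_l$ are symmetric. By Cramer's rule, $c_l=H_l/(\kappa\Delta^{3m!/2})$, where $H_l$ is the determinant with $f$ in place of $Q_l$.

Fix $\tau=\tau_{ij}$, group the rows into pairs $\{\sigma,\sigma\tau\}$, and subtract one row of each pair from the other. Every entry of the $m!/2$ new rows has the form $h(s)-h(\tau s)$ with $h$ tie neutral. It is therefore divisible by $(s_i-s_j)^3$. So $H_l$ vanishes to order $3m!/2$ on each wall, and $c_l$ extends smoothly, or analytically, to $\Omega$. Symmetry and the expansion of $f$ extend by continuity.

*Part (b).* Off the walls, solve the Vandermonde system $\sum_ka_k(s)s_i^k=b_i(s)$. Its solution is symmetric because $b$ is equivariant. Its determinant is $\pm\Delta$. On the wall $\{s_i=s_j\}$ we have $b_i=b_j$, so rows $i$ and $j$ of each Cramer numerator agree. The numerators are therefore divisible by $\Delta$.

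### Proof of Proposition 7

Call $s$ *inner* if it is stationary for some distribution of full support. Let $s$ be inner, with $s_i=s_j=\max_ks_k$. By symmetrizing, we can take the distribution $\mu$ to be $\tau_{ij}$-invariant. Define $d$ and $n$ for the pair $(i,j)$ as in the proof of Lemma 4.

If $\delta$ is small, odd and orthogonal to $n(s,\cdot)$, then (10) and convexity show that $s$ minimizes $\bar\phi(\cdot;\mu+\delta)$. There are two rankings, differing only in the order of $i$ and $j$ in the top two positions, that are both produced by scores arbitrarily close to $s$. By consistency both are optimal for $\mu+\delta$. Since $w_1>w_2$, this gives $\langle\delta,d\rangle=0$. As before, (2) holds at $s$, with $\lambda_{ij}(s)\ne0$.

Let $s_0=t\mathbf 1$, taking $t=0$ in the shift invariant case. The function $z(r)=\langle\mathbf 1,\nabla\phi(s_0,r)\rangle$ is permutation invariant, and it either vanishes or takes both signs. So it has mean zero under some permutation invariant $\mu_0$ of full support. The vector $\nabla\bar\phi(s_0;\mu_0)$ is then constant with sum zero, and $s_0$ is inner. By the previous paragraph and equivariance,

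$$\nabla\phi(s_0,r)=-\lambda\,Pu(r)+z(r)\mathbf 1/m,\qquad\lambda\ne0.$$

These gradients span $V$.

For $s$ near $s_0$, the linear map $A(s):\eta\mapsto\sum_r\eta(r)\nabla\phi(s,r)$ is therefore onto $V$, and its pseudoinverse $A(s)^+$ is continuous in $s$. The vector $\mu_0-A(s)^+A(s)\mu_0$ lies in its kernel and is positive for $s$ close enough to $s_0$. So all such $s$ are inner.

Hence (2) holds at every $s$ near $s_0$ at which $s_i=s_j$ exceeds the other scores. These points form a nonempty relatively open subset of the wall, and analyticity extends (2) to the whole wall. The derivation of (4) from (6) uses only this identity, equivariance and $Pu\not\equiv0$. It therefore applies unchanged.

### Proof of Corollary 9

By (6), both $b$ and $q$ are sums of terms in at most $k$ scores. The proof of Theorem 8 shows that $q(\cdot,r)$ is symmetric. Averaging over permutations thus writes it as the sum of a single function over all distinct $k$-tuples.

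Likewise, averaging $b_1$ over the permutations that fix 1 gives

$$b_1(s)=\sum_{i_2,\dots,i_k\ne1}f(s_1,s_{i_2},\dots,s_{i_k})+\sum_{i_1,\dots,i_k\ne1}\tilde f(s_{i_1},\dots,s_{i_k}),$$

where the indices in each sum are distinct and $\tilde f$ is symmetric. Let $e(s)$ be the sum of $\tilde f$ over all distinct $k$-tuples, and put $\beta=f-k\tilde f$. Then

$$b_1(s)=e(s)+\sum_{i_2,\dots,i_k\ne1}\beta(s_1,s_{i_2},\dots,s_{i_k}).$$

Equivariance gives the other $b_i$. Substitute into $\phi=q-\langle b,u\rangle$, and absorb $-e(s)\sum_iu_i(r)$ into $h$.

### Proof of Proposition 10

The Hessian of $q$ has norm $O(1+\|s\|_2^{2p-2})$. The Hessian of $\|s\|_2^2+\|s\|_2^{2p}$ is at least $(2+2p\|s\|_2^{2p-2})I$. So for large $C$ the surrogate is strongly convex, and hence regular. It satisfies (2) with $\lambda_{ij}=1$, and Lemma 4(b) gives consistency.

The integrand of $I_j$ vanishes at its upper limit, so

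$$\partial_iI_j(s)=-\int_{\bar s}^{s_j}\prod_{l\ne i}(t-s_l)\,dt-\frac1m\prod_l(\bar s-s_l).$$

This is unchanged when $i$ is replaced by an index with the same score. Hence $I_j$ is tie neutral. The function $q=\sum_ju_j^2I_j$ is also equivariant and shift invariant.

It follows that $\langle\mathbf 1,\nabla\phi(t\mathbf 1,r)\rangle=\rho(t)-\sum_iu_i(r)$ for an increasing bijection $\rho$ of $\mathbb R$. Since $\sum_iu_i$ is not constant, this takes both signs for some $t$. So the assumptions of Proposition 7 hold.

Finally,

$$\phi(\tau_{12}s,r)-\phi(s,r)=(u_1-u_2)\Big[s_1-s_2-(u_1+u_2)\big(I_1(s)-I_2(s)\big)\Big].$$

Under (7) this would equal $(u_1-u_2)(b_1(s)-b_2(s))$. As $I_1\not\equiv I_2$, the sum $u_1+u_2$ would then be the same for all labels with $r_1\ne r_2$. But for grades $x<y$, the labels $(y,x,x,\dots,x)$ and $(y,x,y,x,\dots,x)$ have the same positive value of $G(r_1)+G(r_2)$ and different values of $Z$. This is a contradiction.
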